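# A Short Proof of the Converse Theorem of Hierarchical Universal Coding

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Feder and Merhav proved that no lossless code is appreciably better than a two-stage mixture for "most" sources of "most" classes. They also proved that, for distinguishable classes, the unavoidable redundancy is the capacity of the active class plus the cost of describing its index. We give a shorter, self-contained proof of both assertions, with the original constants. The first comes from applying Shannon's entropy bound to the mixture of the exceptional sources. The second comes from refunding the cost of the index to the given code and checking that Kraft's inequality survives for most classes. This argument also strengthens the second assertion: with $M$ equally weighted classes, the probability of misidentifying the class need only be small compared to $1/\log M$, rather than $1/M$.**

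*Index Terms*—**Universal coding, redundancy–capacity theorem, strong converse, mixtures, Kraft's inequality.**

## I. Introduction

A universal code has to serve all the sources of a given class, and it is judged by its redundancy, the amount by which its expected length exceeds the entropy. The minimax redundancy, introduced by Davisson [4], was identified by Gallager [9] with the capacity of the channel from the source parameter to the data. This price is not confined to the worst source. Rissanen [12] showed that in smooth parametric families it is paid at most parameter values. Merhav and Feder [11] obtained such a result for general classes, with "most" measured by the capacity-achieving prior. Related almost-everywhere statements appear in [3] and [5].

Suppose next that the source lies in one of several classes $\Lambda_1,\Lambda_2,\ldots$, with capacities $C_n(\Lambda_i)$ and prior weights $\pi_i$. Following Ryabko [13], one may mix the sources inside each class and then mix the classes. The main result of Feder and Merhav [6] is a converse theorem for this setting, and it has two parts. The first [6, Theorem 3] says that the two-stage mixture is essentially unbeatable for most sources of most classes. The second [6, Theorem 4] says that if $i$ can be reliably estimated from the data, then in the same sense no code has redundancy much below

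$$C_n(\Lambda_i)+\frac1n\log\frac1{\pi_i}.$$

The simplest earlier proofs known to us are those of [6]. There, the first part is derived from an exponential moment bound, in the spirit of Barron [1], and two applications of Markov's inequality. The second part takes considerably more work. It starts from the first part and splits the redundancy of the mixture into an intra-class term and an inter-class term. The former is handled by the theorem of [11]. The mean of the latter is bounded by a data-processing lemma, and a reverse Markov argument turns this into a bound for most sources.

Our purpose is to derive each part directly from a single-class lemma whose proof is one chain of inequalities. For the first part, whose original proof is already short, the saving is modest: the exponential moment and one of the Markov steps disappear. For the second part, the decomposition and the entire analysis of the inter-class term are replaced by the evaluation of one Kraft sum. Neither the first part nor the two-stage mixture is needed there. The resulting bound is also sharper, and it removes the reservation made in [6] that the number of classes should grow slowly.

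The tools have a history. The single-class lemma is [6, Theorem 2], which we prove by a different argument. Conditioning the prior on the exceptional set is an idea used in [11] for the capacity-achieving prior. The comparison between a mixture and its conditioned version is a standard device for *upper* bounds on Bayesian redundancy [2], [7]. Dividing a Kraft sum among disjoint decision regions goes back at least to [12], and our extra bit plays the same role as the one in Fano's inequality. What we add is the refunded code of Section V, and the proof and improved bound to which it leads.

Section II fixes the notation and states the theorem. Section III treats one class, and Sections IV and V prove the two parts. Section VI gives an example in which the new bound is tight and the old one is not.

## II. Background

Fix a block length $n$ and a finite alphabet $\mathcal X$. Logarithms have base 2. A source is a probability mass function $P(\cdot|\theta)$ on $\mathcal X^n$, measurable in $\theta\in\Lambda$. By a *code* we mean any function $L:\mathcal X^n\to(-\infty,\infty]$ that satisfies Kraft's inequality

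$$\sum_{\boldsymbol x}2^{-L(\boldsymbol x)}\le1. \tag{1}$$

Such a function is automatically nonnegative, and the length function of every uniquely decipherable encoder qualifies. The redundancy of $L$ at $\theta$, and its average under a prior $w$, are

$$R_n(L,\theta)=\frac{E[L(\boldsymbol X)|\theta]-H(\boldsymbol X|\theta)}{n},\qquad R_n(L,w)=\int w(d\theta)R_n(L,\theta). \tag{2}$$

Let $P_w=\int w(d\theta)P(\cdot|\theta)$ be the mixture, and let $L_w=-\log P_w$. Shannon's entropy bound for the source $P_w$ says that every code satisfies

$$R_n(L_w,w)\le R_n(L,w). \tag{3}$$

Indeed, by $\ln u\le u-1$ and (1), with sums over the support of $P_w$,

$$n[R_n(L_w,w)-R_n(L,w)]=\sum P_w\log\frac{2^{-L}}{P_w}\le(\log e)\sum\left(2^{-L}-P_w\right)\le0.$$

The quantity $R_n(L_w,w)$ is the mutual information per symbol between $\theta$ and $\boldsymbol X$, so it lies in $[0,\log|\mathcal X|]$. Its supremum over $w$ is the capacity $C_n(\Lambda)$. A prior $w^*$ that attains the supremum has the classical equalizer property

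$$R_n(L_{w^*},\theta)=C_n(\Lambda)\quad\text{for } w^*\text{-almost every }\theta \tag{4}$$

(see [8, Theorem 4.5.1] and [10]). The Appendix derives (4) from (3).

We use Markov's inequality in the following form: if $Z\ge0$, $EZ\le c$, and $a,c>0$, then $\Pr\{Z>a\}<c/a$.

Now let $\{\Lambda_i\}$ be finitely or countably many classes, with a prior $w_i$ on each and a prior $\pi$ on the indices. A source that belongs to several classes receives a separate label in each, so the classes may be taken disjoint. Classes with $\pi_i=0$ can be declared exceptional at no cost, and we omit them from all sums. The two-stage mixture code is

$$L_\pi=-\log\sum_i\pi_iP_{w_i}.$$

An estimator $g$ maps each string to a class index. For $\theta\in\Lambda_i$, let $P(e|\theta)=\Pr\{g(\boldsymbol X)\ne i\,|\,\theta\}$, and put

$$\delta_i=\int w_i(d\theta)P(e|\theta),\qquad \bar\delta=\sum_i\pi_i\delta_i,$$

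$$\epsilon_n(i)=\log\frac1{\pi_i}-(1-\delta_i)\log\frac{1-\delta_i}{\pi_i+\bar\delta}-\delta_i\log\delta_i. \tag{5}$$

The result to be proved is the following.

**Theorem 1** (Feder and Merhav [6, Theorems 3 and 4]): *Let $L$ be a code and let $\lambda>0$.*

*(a) For all $i$ outside a set of $\pi$-weight less than $2^{-\lambda}$, the inequality*

$$R_n(L,\theta)\ge R_n(L_\pi,\theta)-\frac{2\lambda}n \tag{6}$$

*holds on $\Lambda_i$ outside a set $B_i$ with $w_i(B_i)\le2^{-\lambda}$.*

*(b) Suppose that each $w_i=w_i^*$ achieves the capacity of $\Lambda_i$, and let $g$ be an estimator. For all $i$ outside a set of $\pi$-weight less than $2^{-\lambda}$, and for every $\Delta>0$, the inequality*

$$R_n(L,\theta)\ge C_n(\Lambda_i)+\frac1n\left(\log\frac1{\pi_i}-\Delta-3\lambda\right) \tag{7}$$

*holds on $\Lambda_i$ outside a set $B_i$ with*

$$w_i^*(B_i)\le2^{-(\lambda-1)}+\frac{\epsilon_n(i)}{\Delta}. \tag{8}$$

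In [6], part (a) is written with $\lambda=n\lambda_n$, and part (b) carries the hypothesis that $\delta_i\to0$ uniformly in $i$ as $n\to\infty$. The inequalities hold for each $n$ without that hypothesis.

## III. The Mixture of the Exceptional Sources

A mixture code loses at most $\log(1/b)$ bits against the code designed for any subset of prior mass $b$. Hence a set on which it loses many bits must be small.

**Lemma 1:** *For every code $L$, prior $w$, and $t>0$,*

$$w\{\theta:\ nR_n(L,\theta)+t<nR_n(L_w,\theta)\}<2^{-t}. \tag{9}$$

*Proof:* Call this set $B$, and assume that $b=w(B)>0$. Let $v=w(\cdot|B)$. Then $P_w\ge bP_v$, that is, $L_w\le L_v+\log(1/b)$. Using the definition of $B$, then this bound, and then (3), we get

$$nR_n(L,v)+t<nR_n(L_w,v)\le nR_n(L_v,v)+\log\frac1b\le nR_n(L,v)+\log\frac1b. \tag{10}$$

The third expression is finite, hence so are the first two, which justifies the strict inequality. Canceling $nR_n(L,v)$ gives $t<\log(1/b)$. □

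## IV. Optimality of the Two-Stage Mixture

*Proof of Theorem 1(a):* Let $B_i\subseteq\Lambda_i$ be the set where (6) fails. Since $L_\pi=L_w$ for $w=\sum_i\pi_iw_i$, Lemma 1 gives

$$\sum_i\pi_iw_i(B_i)<2^{-2\lambda}. \tag{11}$$

The indices with $w_i(B_i)>2^{-\lambda}$ therefore have total weight less than $2^{-\lambda}$. □

Apart from averaging and discarding nonnegative terms, this proof uses only Shannon's bound, once. That ingredient is part of the statement itself: for one class containing one source, Theorem 1(a) says that $R_n(L,\theta)\ge-2\lambda/n$ for every $\lambda>0$, which is Shannon's bound.

## V. Distinguishable Classes and the Refunded Code

We wish to show that $L$ spends about $\log(1/\pi_i)$ bits on identifying the class. To do so, we give these bits back on every string that $g$ attributes to $\Lambda_i$. After a fixed surcharge, the result is still a code for most $i$, and so it is subject to Lemma 1.

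**Theorem 2:** *Let the code $L$, the estimator $g$, and the priors $\pi,\{w_i\}$ be arbitrary, and let $s,t>0$. For all $i$ outside a set of $\pi$-weight less than $2^{-s}$, the inequality*

$$nR_n(L,\theta)\ge nR_n(L_{w_i},\theta)+[1-P(e|\theta)]\log\frac1{\pi_i}-s-t-1 \tag{12}$$

*holds on $\Lambda_i$ outside a set of $w_i$-measure less than $2^{-t}$.*

*Proof:* Define

$$L_i(\boldsymbol x)=L(\boldsymbol x)+s+1-\mathbf 1\{g(\boldsymbol x)=i\}\log\frac1{\pi_i}. \tag{13}$$

Each string is refunded for at most one index, so

$$\sum_i\pi_i\sum_{\boldsymbol x}2^{-L_i(\boldsymbol x)}\le\sum_{\boldsymbol x}2^{-L(\boldsymbol x)-s-1}\Big(1+\sum_{i\ne g(\boldsymbol x)}\pi_i\Big)\le2^{-s}. \tag{14}$$

By Markov's inequality, the indices for which $L_i$ violates (1) have weight less than $2^{-s}$. For any other $i$, Lemma 1 gives $nR_n(L_i,\theta)\ge nR_n(L_{w_i},\theta)-t$ outside a set of $w_i$-measure less than $2^{-t}$. By (13), this is (12). □

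**Corollary 1:** *If $w_i=w_i^*$, then for the same indices $i$ and every $\Delta>0$, the inequality*

$$nR_n(L,\theta)\ge nC_n(\Lambda_i)+\log\frac1{\pi_i}-\Delta-s-t-1 \tag{15}$$

*holds on $\Lambda_i$ outside a set $B_i$ with*

$$w_i^*(B_i)\le2^{-t}+\frac{\delta_i\log(1/\pi_i)}{\Delta}. \tag{16}$$

*Proof:* Substitute (4) into (12), and discard the sources with $P(e|\theta)\log(1/\pi_i)>\Delta$. By Markov's inequality, their measure is at most the last term of (16). □

It remains to compare constants.

*Proof of Theorem 1(b):* If $\lambda\le1$, then (8) allows $B_i=\Lambda_i$. If $\lambda>1$, take $s=t=\lambda$ in Corollary 1. Then $s+t+1<3\lambda$, so (15) implies (7). With $h$ denoting the binary entropy function, (5) can be rewritten as

$$\epsilon_n(i)=\delta_i\log\frac1{\pi_i}+h(\delta_i)+(1-\delta_i)\log\left(1+\frac{\bar\delta}{\pi_i}\right). \tag{17}$$

The last two terms are nonnegative, so (16) implies (8). □

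The last term of (17) is the reason why [6] needs the overall error probability $\bar\delta$ to be small compared to $\pi_i$. It is absent from (16), which involves only the error probability of the active class. For $M$ equally weighted classes, the requirement $\bar\delta\ll1/M$ is thus relaxed to $\delta_i\ll1/\log M$.

If a vanishing fraction of the index cost may be given up, no rate is required at all. Suppose that $\eta_n=\sup_i\delta_i\to0$, and discard instead the sources with $P(e|\theta)>\sqrt{\eta_n}$. For the nonexceptional classes, (4) and (12) give

$$nR_n(L,\theta)\ge nC_n(\Lambda_i)+(1-\sqrt{\eta_n})\log\frac1{\pi_i}-s-t-1 \tag{18}$$

outside a set of $w_i^*$-measure at most $2^{-t}+\sqrt{\eta_n}$, however many classes there are. In the other direction, $L_\pi\le L_{w_i^*}+\log(1/\pi_i)$ and (4) give $nR_n(L_\pi,\theta)\le nC_n(\Lambda_i)+\log(1/\pi_i)$ almost everywhere. Uniform consistency of $g$ alone therefore identifies both terms of the redundancy.

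## VI. An Example With Erasures

Take distinct strings $\boldsymbol x_0,\boldsymbol x_1,\ldots,\boldsymbol x_M$ and let $\pi_i=1/M$. Let $\Lambda_i$ consist of one source $\theta_i$, which emits $\boldsymbol x_i$ with probability $1-\delta$ and $\boldsymbol x_0$ with probability $\delta$. Put $g(\boldsymbol x_i)=i$ for $i\ge1$, and $g=1$ elsewhere. All capacities are zero, $P(e|\theta_i)=\delta$ for $i\ge2$, and

$$nR_n(L_\pi,\theta_i)=(1-\delta)\log M. \tag{19}$$

Thus (12) is attained to within $s+t+1$ bits for all $i\ge2$. Since $M$ can be arbitrarily large, the coefficient $1-P(e|\theta)$ cannot be increased in general.

Now let $\mathcal X$ be binary, $M=2^{n-1}$, and $\delta=n^{-2}$. By (17),

$$\epsilon_n(i)=\log M-2\log n+o(1).$$

The bound (8) is informative only if $\Delta>\epsilon_n(i)$, so Theorem 1(b) certifies at most $2\log n+o(1)$ bits of redundancy per block. In Corollary 1, on the other hand, the choice $t=\Delta=1$ makes (16) smaller than one, so $B_i$ is empty. Every code therefore has $nR_n(L,\theta_i)\ge n-s-4$ for all but a fraction $2^{-s}$ of the classes, which matches (19) up to a constant.

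## Appendix: Proof of the Equalizer Property

We include the usual perturbation argument for (4). Write $C=C_n(\Lambda)$, and fix $\theta\in\Lambda$ and $0<\alpha<1$. Let $v$ be the prior $(1-\alpha)w^*$ plus a point mass $\alpha$ at $\theta$. By the definition of capacity and by (3),

$$C\ge R_n(L_v,v)=(1-\alpha)R_n(L_v,w^*)+\alpha R_n(L_v,\theta)\ge(1-\alpha)C+\alpha R_n(L_v,\theta).$$

Hence $R_n(L_v,\theta)\le C$. As $\alpha\to0$, we have $L_v(\boldsymbol x)\to L_{w^*}(\boldsymbol x)$ in $[0,\infty]$ for each of the finitely many strings, so $R_n(L_{w^*},\theta)\le C$. This holds for every $\theta$, while the $w^*$-average of the left-hand side equals $C$. Equality therefore holds $w^*$-almost everywhere. □
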